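\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\def\qed{\hfill$\square$\smallskip}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\D{\mathbb D}
\def\L{\mathbb L}
\def\calf{{\cal F}}
\def\calh{{\cal H}}
\def\cals{{\cal S}}
\def\calm{{\cal M}}
\def\Per{\mathop{\rm Per}}
\def\TV{\mathop{\rm TV}}

\title{Smooth fit and perimeter of the exercise region\\
for non-Markovian optimal stopping\\ with Malliavin-regular rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free boundary of a non-Markovian optimal stopping problem in a
Brownian filtration. Suppose that the reward is an It\^o process with bounded
drift, and that the Malliavin derivatives $D_s$ of the data are bounded and
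$1/2$-H\"older in $s$, in conditional mean. We prove the principle of smooth
fit with the optimal exponent. Before maturity, the martingale integrand of the
value process is continuous, and its distance from that of the reward is
controlled by the square root of the gap between value and reward. If the drift
and the terminal gap are Malliavin differentiable too, the exercise region has
finite Gaussian perimeter on Wiener space, after weighting by the drift and
integrating in time. No ellipticity is assumed and the constants do not depend
on the dimension. The proofs use the randomized problem in which the intensity
of stopping is controlled. Under a further regularity condition we find the
sharp rates at which, away from maturity, the hedge and the reflection term of
that problem converge.
\end{abstract}

\noindent {\bf MSC Classification (2020):} 60G40, 60H07, 60H10, 35R35.

\section{Introduction}

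Throughout, $W$ is an $m$-dimensional Brownian motion on a complete probability
space $(\Omega,\calf,\P)$, $(\calf_t)$ is its augmented filtration and $T>0$.
We write $\E_t=\E[\,\cdot\,|\calf_t]$ and $W_{r,s}=W_s-W_r$, and $\|\cdot\|$ is
the norm of $L^2([0,T];\R^m)$. We need four spaces.
\begin{enumerate}
\item $\calh^2$: predictable processes $Z$ with $\E\int_0^T|Z_t|^2dt<\infty$.
\item $\cals^2_c$: continuous adapted processes $Y$ with
$\E\sup_{t\le T}|Y_t|^2<\infty$.
\item $\D^{1,2}$: the domain in $L^2(\calf_T)$ of the Malliavin derivative $D$
(see \cite{Nu}).
\item $\L^{1,2}$: real processes $c\in\calh^2$ with $c_t\in\D^{1,2}$ for a.e.\
$t$ and $\E\int_0^T\|Dc_t\|^2dt<\infty$.
\end{enumerate}
The data are a reward $h\in\cals^2_c$ and a terminal reward
$\xi\in L^2(\calf_T)$ with $\xi\ge h_T$. The value process is
$$
Y_t=\mathop{\rm ess\,sup}_{\tau\ge t}\E_t\big[h_\tau1_{\tau<T}+\xi\,1_{\tau\ge T}\big],
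$$
where $\tau$ ranges over stopping times. By \cite{ElK} there are $Z\in\calh^2$
and a nondecreasing $K\in\cals^2_c$, $K_0=0$, which solve with $Y$ the
reflected backward stochastic differential equation (BSDE)
\begin{equation}\label{rbsde}
Y_t+\int_t^TZ_s\,dW_s=\xi+K_T-K_t,\qquad Y\ge h,\qquad\int_0^T(Y_s-h_s)\,dK_s=0 .
\end{equation}
A running reward $f$ is included by adding $\int_0^tf_s\,ds$ to $h_t$ and
$\int_0^Tf_s\,ds$ to $\xi$. This leaves $Z$, $K$ and $Y-h$ unchanged.

Fuhrman, Pham and Zeni \cite{FPZ} showed that the same value is reached by
controlling the intensity of a random time. They represented it by a BSDE with
one jump, whose integrands before the jump are $Z$ and $U=h-Y$, and they
suggested this as a route to numerical methods. Such representations describe
the value. They do not describe the exercise region $\{Y_t=h_t\}$ or the
behaviour of the solution near its boundary, on which the accuracy of
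approximations depends.

For the uniformly elliptic obstacle problem two basic facts are known
\cite{BrKi,Ca}. The solution detaches from the obstacle at most quadratically,
which is the quantitative form of smooth fit, and the contact set has finite
perimeter. Our aim is to prove both facts for path-dependent rewards, where no
partial differential equation is available. Suppose that $dh=g\,dt+\sigma\,dW$
with $g$ bounded. Under the conditions on first Malliavin derivatives given in
Section 2, we show that, away from $T$,
$$
|Z_t-\sigma_t|^2\le C\,(Y_t-h_t)=C\,|U_t|,
$$
and that the Gaussian perimeter of the exercise region satisfies
$$
\int_0^T\!\!\int_0^\infty\Per\big(\{Y_t=h_t,\ g_t<-\lambda\}\big)\,d\lambda\,dt
\le\E\|D(\xi-h_T)\|+\E\int_0^T\|Dg_t\|\,dt .
$$
With one more condition, these estimates lead to sharp convergence rates for
the randomized problems of \cite{FPZ}.

To our knowledge, earlier results of this kind all use a Markov structure.
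De Angelis and Peskir \cite{DePe} deduce $C^1$ regularity of the value function
from probabilistic regularity of the boundary. Optimal regularity for Kolmogorov
operators is proved in \cite{FNPP}, and a directional smooth fit in Hilbert
spaces in \cite{FFRR}. Path regularity of $Z$ for Markovian reflected BSDEs is
studied in \cite{MaZh,BoCh}. Our results also cover diffusions with bounded
Lipschitz coefficients, however degenerate, and assume nothing about the
boundary. In the non-Markovian case, the inequality
$dK_t\le g_t^-1_{Y_t=h_t}dt$ goes back to \cite{ElK}, and the rate $1/n$ for
the penalized value is due to Gobet and Wang \cite{GoWa}.

We borrow several ideas. H\"older continuity of $s\mapsto D_s\xi$ was used for
BSDEs without reflection in \cite{HNS}. The perimeter bound is a Wiener space
counterpart of the $BV$ estimate of Br\'ezis and Kinderlehrer \cite{BrKi}.
Lemma \ref{key}, our main tool, is a stochastic analogue of the inequality
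$|u'|^2\le2u\sup|u''|$ for nonnegative functions \cite{Gl}.

\section{Statement of the main results}

Suprema of Malliavin derivatives over a time variable are essential suprema.
Fix $L>0$ and $\alpha\in(0,1/2]$. We call a pair
$(c,\chi)\in\L^{1,2}\times\D^{1,2}$ {\em $\alpha$-regular} if, for a.e.\
$(r,s)$ with $r<s<T$, $\P$-a.s.,
\begin{align}
\E_r\Big[|D_r\chi|\vee\sup_{u>r}|D_rc_u|\Big]&\le L,\label{reg1}\\
\E_r\Big[|D_s\chi-D_r\chi|\vee\sup_{u>s}|D_sc_u-D_rc_u|\Big]&\le L\,(s-r)^\alpha.
\label{reg2}
\end{align}
Condition \eqref{reg2} says that two shocks at nearby times have nearly the
same effect on later rewards. We use the following assumptions.
\begin{itemize}
\item[(A$_\alpha$)] $(h,\xi)$ is $\alpha$-regular and $h_t+Lt$ is a submartingale.
\item[(B)] $dh_t=g_t\,dt+\sigma_t\,dW_t$ with $\sigma\in\calh^2$,
$g\in\L^{1,2}$, $|g|\le L$, and $\zeta:=\xi-h_T\in\D^{1,2}$.
\item[(C)] In (B), $\E|g_s-g_r|\le L\sqrt{s-r}$ for all $r<s$, and
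$$\Lambda:=\E\Big[\sup_s|D_s\zeta|+\int_0^T\sup_s|D_sg_t|\,dt\Big]<\infty .$$
\end{itemize}

Here are two classes of examples. First, let $m=1$,
$B_t=\int_0^t(t-s)^{H-1/2}dW_s$ with $0<H<1$, $h_t=\int_0^tF(B_u)\,du$ with
$F$ bounded and Lipschitz, and $\xi=h_T$. Then
$|D_sh_u-D_rh_u|\le C(s-r)^{1\wedge(H+1/2)}$. So (A$_{1/2}$) and (B) hold for
every $H$, and (C) holds for $H\ge1/2$.

Second, let
$$
dX_t=\beta(X_t,I_t)\,dt+\Sigma(X_t,I_t)\,dW_t,\qquad I_t=\int_0^tq(t,u,X_u)\,du,
$$
with $\beta,\Sigma$ bounded and Lipschitz and $q\in C^2_b$. Let
$h_t=\varphi(X_t,I_t)$, and let $\xi\ge h_T$ be a Lipschitz function of
$(X_T,I_T)$. On $[s,T]$ the difference $D_sX-D_rX$ solves a linear equation
with bounded coefficients, whose data have conditional $L^p$ norms of order
$\sqrt{s-r}$. The usual estimates give (A$_{1/2}$) if $\varphi$ is Lipschitz
and semiconvex. With Kolmogorov's criterion they also give (B) and (C) if
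$\varphi\in C^3_b$.

Our first result is the principle of smooth fit. Set
$\theta_t=\sqrt{1\wedge(T-t)}$.

\begin{Theorem}\label{smoothfit}
Assume {\rm(A$_\alpha$)}. Then $Z$ has a version with continuous paths on
$[0,T)$. Let $c\in\cals^2_c$ be an It\^o process, $dc=b\,dt+\sigma\,dW$, such
that $c\le Y$, $|b|\le L$ and $(c,0)$ is $\alpha$-regular. Then $\sigma$ also
has a continuous version on $[0,T)$ and, $\P$-a.s.,
\begin{equation}\label{fit}
|Z_t-\sigma_t|\le C_\alpha L\Big(\frac{Y_t-c_t}{L\,\theta_t}\Big)^{\frac{2\alpha}{1+2\alpha}},
\qquad t\in[0,T),
\end{equation}
where $C_\alpha$ depends only on $\alpha$. The exponent cannot be increased.
\end{Theorem}

If $h$ is an It\^o process with drift bounded by $L$, we can take $c=h$. For
$\alpha=1/2$ this gives $|Z_t-\sigma_t|^2\le CL(Y_t-h_t)/\theta_t$ with a
universal constant $C$. If $h$ is the maximum of several processes $c$ as in
the theorem, \eqref{fit} applies to each of them. The proof also yields the
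following estimate.

\begin{Corollary}\label{path}
Assume {\rm(A$_{1/2}$)}. There is a universal constant $C$ such that, for every
partition $(t_i)$ of $[0,T]$ with mesh $\delta\le1/2$,
$$
\sum_i\E\int_{t_i}^{t_{i+1}}|Z_t-Z_{t_i}|^2dt\le CL^2(1+T)\,\delta\log^2(1/\delta).
$$
\end{Corollary}

The corresponding bounds in \cite{MaZh,BoCh}, which are Markovian but allow a
nonlinear driver, are of order $\delta^{1/2}$.

We turn to the exercise region. Following \cite{FuHi,AMMP}, the total variation
of $F\in L^2(\calf_T)$ is
$$
\TV(F)=\sup_u\E[F\,D^*u],
$$
where $D^*$ is the adjoint of $D$ and $u$ ranges over smooth cylindrical random
elements of $L^2([0,T];\R^m)$ with $\|u\|\le1$. It equals $\E\|DF\|$ when
$F\in\D^{1,2}$. The Gaussian perimeter of an event is $\Per(G)=\TV(1_G)$. When
finite, it is a surface measure of the essential boundary of $G$ \cite{Hi}.
We will use the coarea formula \cite{AMMP}: if $\TV(F)<\infty$, then
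$\TV(F)=\int_\R\Per(\{F>\lambda\})\,d\lambda$.

\begin{Theorem}\label{perimeter}
Under {\rm(B)} we have $K_t=\int_0^tk_s\,ds$, where
\begin{equation}\label{bv}
\int_0^T\TV(k_t)\,dt\le\Pi:=\E\|D\zeta\|+\E\int_0^T\|Dg_t\|\,dt .
\end{equation}
If {\rm(A$_{1/2}$)} holds as well, then $k=-g\,1_{Y=h}$, $dt\otimes d\P$-a.e., and
\begin{equation}\label{per}
\int_0^T\!\!\int_0^\infty\Per\big(\{Y_t=h_t,\ g_t<-\lambda\}\big)\,d\lambda\,dt\le\Pi .
\end{equation}
If moreover $g\le-a<0$ on $\{Y=h\}$, then $\int_0^T\Per(\{Y_t=h_t\})\,dt\le\Pi/a$.
\end{Theorem}

Equality holds in \eqref{bv} when $g\le0$ and $\zeta=0$, since then $k=-g$.

Finally we consider the randomized problems with intensity at most $n\ge1$. Let
$(Y^n,Z^n)$ solve
\begin{equation}\label{pen}
Y^n_t+\int_t^TZ^n_s\,dW_s=\xi+\int_t^Tk^n_s\,ds,\qquad k^n=n(h-Y^n)^+ .
\end{equation}
For a predictable $\nu$ with values in $[0,n]$ put
$\rho_{t,u}=\exp(-\int_t^u\nu_s\,ds)$. Since $nx^+\ge\nu x$, It\^o's formula
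for $\rho_{t,\cdot}Y^n$ gives
\begin{equation}\label{intensity}
Y^n_t\ge\E_t\Big[\rho_{t,T}\,\xi+\int_t^T\rho_{t,u}\,\nu_u\,h_u\,du\Big],
\end{equation}
with equality for $\nu=n1_{Y^n<h}$. This is the representation of $Y^n$ in
\cite{FPZ}, with the random time integrated out.

\begin{Theorem}\label{rates}
Under {\rm(A$_{1/2}$)} there is a universal constant $C$ such that
\begin{equation}\label{rate0}
|Z_t-Z^n_t|\le CL\,n^{-1/2},\qquad0\le t\le T-1/n .
\end{equation}
If {\rm(B)} and {\rm(C)} hold as well, then, with $C'$ depending only on
$L,T,\Lambda$,
\begin{equation}\label{rate1}
\E\int_0^T\!\sqrt{\theta_t}\,|Z_t-Z^n_t|^2dt\le C'n^{-3/2},\qquad
\E\int_0^T\!\sqrt{\theta_t}\,g_t^2\,|k_t-k^n_t|\,dt\le C'n^{-1/2}.
\end{equation}
None of these three rates can be improved under these assumptions.
\end{Theorem}

For comparison, the usual energy estimate bounds the first integral in
\eqref{rate1} only by $C/n$.

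\section{Proofs}

We begin with two lemmas on the randomized problems. From \cite{ElK} we know
that $Y^n\le Y$, and that $Y^n\to Y$ and $\int_0^\cdot k^n_s\,ds\to K$ in
$\cals^2_c$. The first lemma is essentially known (compare \cite{GoWa}).

\begin{Lemma}\label{apriori}
If $h_t+Lt$ is a submartingale, then $0\le k^n\le L$ and $0\le Y-Y^n\le L/n$.
Moreover $K_t=\int_0^tk_s\,ds$ with $0\le k\le L$, and $k^n\to k$ weakly in
$\calh^2$.
\end{Lemma}

\noindent{\bf Proof.}
We have $\E_th_u\ge h_t-L(u-t)$ and $\xi\ge h_T$. So \eqref{intensity} with
$\nu\equiv n$ gives $Y^n\ge h-L/n$, that is, $k^n\le L$. The supermartingale
$Y^n+L/n$ then dominates the rewards, and hence $Y$. Every weak limit point
of the bounded sequence $(k^n)$ is a density of $K$.
\qed

The second lemma says that the optimal intensity can be kept fixed when the
value is differentiated.

\begin{Lemma}\label{diff}
Let $\chi\in\D^{1,2}$ and $a,c\in\L^{1,2}$, and let
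$(X,z)\in\cals^2_c\times\calh^2$ solve
$$
X_t+\int_t^Tz_u\,dW_u=\chi+\int_t^T\big(a_u+n(c_u-X_u)^+\big)\,du .
$$
Let $\rho$ correspond to $\nu=n1_{X<c}$. Then $X\in\L^{1,2}$ and, for a.e.\
$s<t$,
\begin{equation}\label{envelope}
D_sX_t=P^s_t:=\E_t\Big[\rho_{t,T}D_s\chi+\int_t^T\rho_{t,u}\,(D_sa_u+\nu_uD_sc_u)\,du\Big].
\end{equation}
Moreover $z_s=P^s_s$ for a.e.\ $s$.
\end{Lemma}

\noindent{\bf Proof.}
Recall that $D(F^+)=1_{F>0}DF$ and $D_s\E_tF=1_{s\le t}\E_tD_sF$ for
$F\in\D^{1,2}$. The Picard iterates $X^j$ of the equation therefore lie in
$\L^{1,2}$ and satisfy
$\E\|DX^{j+1}_t\|^2\le C+C\int_t^T\E\|DX^j_u\|^2du$. They are bounded in
$\L^{1,2}$ and converge to $X$ in $\calh^2$, so $X\in\L^{1,2}$.
Differentiating, we find that, for a.e.\ $s$, a version of $D_sX$ solves on
$[s,T]$ the linear equation
$$
P_t=\E_t\Big[D_s\chi+\int_t^T\big(D_sa_u+\nu_u(D_sc_u-P_u)\big)\,du\Big].
$$
Its unique solution is $P^s$. By the Clark--Ocone formula for
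$\chi+\int_0^T(a_u+n(c_u-X_u)^+)\,du$, the right-hand side at $t=s$ equals $z_s$.
\qed

Next we isolate the property responsible for smooth fit. Let $\calm_\alpha(L)$
be the set of It\^o processes $X\in\cals^2_c$, $dX=b\,dt+z\,dW$, such that
$|b|\le L$ and
\begin{equation}\label{class}
\big|\E_r[X_{r+\delta}W_{r,r+\delta}]\big|\le L\delta,\qquad
\big|\E_r[X_{r+2\delta}(W_{r,r+\delta}-W_{r+\delta,r+2\delta})]\big|\le2L\delta^{1+\alpha}
\end{equation}
whenever $\delta>0$ and the times involved lie in $[0,T]$. This set is stable
under adding constants, and the difference of two of its elements lies in
$\calm_\alpha(2L)$.

\begin{Lemma}\label{key}
Let $X\in\calm_\alpha(L)$ and
$z^\delta_r=\delta^{-1}\E_r[X_{r+\delta}W_{r,r+\delta}]$.
\begin{enumerate}
\item[(i)] $z$ has a continuous version on $[0,T)$. It satisfies $|z|\le L$,
and $|z_r-z^\delta_r|\le C_\alpha L\delta^\alpha$ for
$0<\delta\le1\wedge(T-r)$.
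\item[(ii)] If $X\ge0$, then $|z_t|\le C_\alpha L\,(X_t/(L\theta_t))^\gamma$ for
all $t<T$, where $\gamma=2\alpha/(1+2\alpha)$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof.}
By homogeneity we take $L=1$. If $e$ is an $\calf_r$-measurable unit vector,
then $e\cdot W_{r,r+\delta}$ is conditionally $N(0,\delta)$. Hence, for a real
random variable $G$ and in any dimension,
\begin{equation}\label{gauss}
\begin{aligned}
|\E_r[G\,W_{r,r+\delta}]|&\le\sqrt\delta\,\|G\|_\infty,\\
|\E_r[G\,W_{r,r+\delta}]|&\le3^{1/4}\sqrt\delta\,(\E_r|G|)^{1/2}(\E_rG^2)^{1/4}.
\end{aligned}
\end{equation}
The second bound is H\"older's inequality with exponents $2,4,4$.

(i) We have
$$
z^\delta_r-z^{2\delta}_r=\frac1\delta\,\E_r\big[(X_{r+\delta}-X_{r+2\delta})W_{r,r+\delta}\big]
+\frac1{2\delta}\,\E_r\big[X_{r+2\delta}(W_{r,r+\delta}-W_{r+\delta,r+2\delta})\big].
$$
Only the drift of $X$ contributes to the first term. By \eqref{gauss} and
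\eqref{class},
$|z^\delta_r-z^{2\delta}_r|\le\sqrt\delta+\delta^\alpha\le2\delta^\alpha$ for
$\delta\le1$.

Each $z^\delta$ has a continuous version. Indeed, the process
$r\mapsto X_{r+\delta}W_{r,r+\delta}$ is continuous and its supremum is in
$L^{3/2}$. Its piecewise linear interpolations have continuous optional
projections, because all martingales are continuous. These projections converge
uniformly by Doob's inequality.

Consequently $z^{\delta/2^j}$ converges uniformly on $[0,T-\delta]$, as
$j\to\infty$, to a continuous process. This process is bounded by $1$, and its
distance from $z^\delta$ is at most $2\delta^\alpha/(2^\alpha-1)$. By It\^o's
isometry and \eqref{gauss},
\begin{equation}\label{average}
\Big|z^\delta_r-\frac1\delta\,\E_r\int_r^{r+\delta}z_u\,du\Big|\le\sqrt\delta .
\end{equation}
So $z^\delta\to z$ in $L^2(\Omega\times[0,T'])$ for every $T'<T$, and the
continuous limit is a version of $z$.

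(ii) Replacing $X$ by $X+\epsilon$, and letting $\epsilon\to0$ at the end, we
may assume $X\ge\epsilon>0$. Since $|z|\le1$, there is then a least finite
constant $A$ such that $|z_t|\le A(X_t/\theta_t)^\gamma$ a.s.\ for every $t<T$.

Fix $r<T$ and put $x=X_r$, $q=x/\theta_r$. On $\{q\ge1\}$ we have
$|z_r|\le q^\gamma$. The set $\{q<1\}$ is the union, over dyadic numbers
$\delta=2^{-j}$, of the $\calf_r$-measurable events on which $q<1$ and
$$
\tfrac14\,\theta_r^2\,q^{2-2\gamma}<\delta\le\tfrac12\,\theta_r^2\,q^{2-2\gamma}.
$$
We work on one of these events. Since $2\gamma\le1$, $\theta_r\le1$ and
$(2-2\gamma)\alpha=\gamma$,
$$
\delta\le\theta_r^2/2,\qquad\delta\le x/2,\qquad\delta q^{2\gamma}\le x^2/2,
\qquad x/\sqrt\delta\le2q^\gamma,\qquad\delta^\alpha\le q^\gamma .
$$
For $u\in[r,r+\delta]$ it follows that $\theta_u\ge\theta_r/\sqrt2$ and
$\E_rX_u\le3x/2$. Jensen's inequality then gives
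$\E_r|z_u|^2\le3A^2q^{2\gamma}$. By It\^o's formula,
$$
\E_rX_{r+\delta}^2\le x^2+3x\delta+3A^2q^{2\gamma}\delta\le3(1+A)^2x^2 .
$$
Because $X\ge0$, the bound $\E_r|X_{r+\delta}|\le3x/2$ does not involve $A$.
The second inequality in \eqref{gauss} therefore yields
$$
|z^\delta_r|\le3\sqrt{1+A}\;x/\sqrt\delta\le6\sqrt{1+A}\;q^\gamma .
$$
Together with (i), this shows that
$|z_r|\le\big(6\sqrt{1+A}+2/(2^\alpha-1)\big)q^\gamma$ a.s. By minimality,
$A\le6\sqrt{1+A}+2/(2^\alpha-1)$, so $A$ is bounded in terms of $\alpha$ alone.
By continuity the estimate holds for all $t<T$ simultaneously.
\qed

\noindent{\bf Proof of Theorem \ref{smoothfit}.}
Let $X\in\cals^2_c\cap\L^{1,2}$ be an It\^o process with drift bounded by $L$,
and suppose that, for a.e.\ $r<s<t$,
\begin{equation}\label{suff}
\E_r|D_rX_t|\le L,\qquad\E_r|D_sX_t-D_rX_t|\le L(s-r)^\alpha .
\end{equation}
We claim that $X\in\calm_\alpha(L)$. The Clark--Ocone formula gives
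$\E_r[X_tW_{u,v}]=\int_u^v\E_r[D_sX_t]\,ds$ for $r\le u<v\le t$, and the first
bound in \eqref{class} follows. For the second, take $t=r+2\delta$ and subtract
$\E_r[D_rX_t]$ from the integrand on both halves of $[r,t]$. This gives the
bound $\int_r^tL(s-r)^\alpha ds\le2L\delta^{1+\alpha}$. We have obtained
\eqref{class} for a.e.\ $(r,\delta)$, and it extends to all $(r,\delta)$ by
continuity in $L^1$.

The claim applies directly to $c$. It also applies to $Y^n$. Indeed, the drift
of $Y^n$ is bounded by Lemma \ref{apriori}, and Lemma \ref{diff} with data
$(\xi,0,h)$ gives
$$
D_sY^n_t=\E_t\Big[\rho_{t,T}D_s\xi+\int_t^T\rho_{t,u}\nu_uD_sh_u\,du\Big].
$$
The weights do not depend on $s$ and have total mass one, so \eqref{suff}
follows from \eqref{reg1} and \eqref{reg2}. The inequalities \eqref{class} pass
to the limit as $n\to\infty$, and $Y$ has drift $-k$. Hence
$Y\in\calm_\alpha(L)$.

We conclude by applying Lemma \ref{key}(i) to $Y$ and $c$, and Lemma
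\ref{key}(ii) to $Y-c$. Optimality of the exponent is proved at the end of the
paper.
\qed

\noindent{\bf Proof of Corollary \ref{path}.}
Take $L=1$ and set $Z_t=0$ for $t\ge T$. For $\epsilon>0$ let
$$
Q^\epsilon_t=\frac1\epsilon\,\E_t\int_t^{t+\epsilon}Z_u\,du,\qquad
e_\epsilon(t)=\sqrt\epsilon+1_{t>T-2\epsilon}.
$$
Lemma \ref{key}(i), \eqref{average} and $|Z|\le1$ give
$|Q^\epsilon-Z|\le Ce_\epsilon$. The It\^o process $Q^\epsilon$ vanishes at $T$
and has drift $\E_t[Z_{t+\epsilon}-Z_t]/\epsilon$. Since
$\E_tQ^\epsilon_{t+\epsilon}=2Q^{2\epsilon}_t-Q^\epsilon_t$, the same three
facts bound this drift by $Ce_\epsilon/\epsilon$.

Let $M^\epsilon$ be the martingale part of $Q^\epsilon$, with $M^\epsilon_0=0$.
It\^o's formula for $|Q^\epsilon-Q^{2\epsilon}|^2$ gives
$$
\E|M^\epsilon_T-M^{2\epsilon}_T|^2\le\frac C\epsilon\int_0^Te_{2\epsilon}(t)^2dt\le C(1+T).
$$
In the same way, $\E|M^\epsilon_T|^2\le CT$ for $\epsilon\ge1$. Summing over
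dyadic scales, we get $\E|M^\delta_T|^2\le C(1+T)\log^2(1/\delta)$. Finally,
$|Z_t-Z_{t_i}|\le|M^\delta_t-M^\delta_{t_i}|+Ce_\delta(t)$ for
$t\in[t_i,t_{i+1})$. So the sum in the statement is at most
$2\delta\,\E|M^\delta_T|^2+C(1+T)\delta$.
\qed

From now on, under (B), we write
$$
V=Y-h,\quad z=Z-\sigma,\quad V^n=Y^n-h,\quad z^n=Z^n-\sigma,\quad\nu=n1_{V^n<0}.
$$
Then $k^n=n(V^n)^-$, $V_T=V^n_T=\zeta$, and
\begin{equation}\label{gap}
dV=-(g+k)\,dt+z\,dW,\qquad dV^n=-(g+k^n)\,dt+z^n\,dW .
\end{equation}

\noindent{\bf Proof of Theorem \ref{perimeter}.}
Lemma \ref{apriori} applies because $g\ge-L$. By Lemma \ref{diff} with data
$(\zeta,g,0)$,
$$
D_sk^n_t=-\nu_tD_sV^n_t
=-\nu_t\,\E_t\Big[\rho_{t,T}D_s\zeta+\int_t^T\rho_{t,u}D_sg_u\,du\Big],\qquad s<t,
$$
and $D_sk^n_t=0$ for $s>t$. The factor $\nu_t$ can be as large as $n$, but for
every $u$,
\begin{equation}\label{mass}
\int_0^u\nu_t\,\rho_{t,u}\,dt=1-\rho_{0,u}\le1 .
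\end{equation}
By Jensen's inequality and Fubini's theorem,
$$
\E\int_0^T\|Dk^n_t\|\,dt\le\E\Big[\|D\zeta\|\int_0^T\nu_t\rho_{t,T}\,dt
+\int_0^T\|Dg_u\|\int_0^u\nu_t\rho_{t,u}\,dt\,du\Big]\le\Pi .
$$
The functional $\TV$ is a supremum of continuous linear forms on $L^2$. By
Fatou's lemma, the convex functional $a\mapsto\int_0^T\TV(a_t)\,dt$ is lower
semicontinuous on $\calh^2$, and hence weakly lower semicontinuous. This proves
\eqref{bv}.

Now assume (A$_{1/2}$) and fix $t<T$. Theorem \ref{smoothfit} with $c=h$ gives
$|z|^2\le CV$ on $[0,t]$. By It\^o's formula,
$$
\epsilon\big(e^{-V_0/\epsilon}-e^{-V_t/\epsilon}\big)
=-\int_0^te^{-V_s/\epsilon}\Big(g_s+k_s+\frac{|z_s|^2}{2\epsilon}\Big)ds
+\int_0^te^{-V_s/\epsilon}z_s\,dW_s .
$$
Let $\epsilon\to0$. The left-hand side tends to zero. So does the stochastic
integral, since $e^{-2V/\epsilon}|z|^2\le C\epsilon$. Moreover
$e^{-V/\epsilon}|z|^2/\epsilon\le Ce^{-V/\epsilon}V/\epsilon$, which is bounded
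and tends to zero pointwise. Hence $\int_0^t(g_s+k_s)1_{V_s=0}\,ds=0$ for all
$t<T$, that is, $k=-g$ a.e.\ on $\{V=0\}$.

By \eqref{rbsde}, $k=0$ a.e.\ on $\{V>0\}$. So for a.e.\ $t$ and all
$\lambda>0$ we have $\{k_t>\lambda\}=\{Y_t=h_t,\ g_t<-\lambda\}$ up to a null
set. The coarea formula turns \eqref{bv} into \eqref{per}. The last assertion
follows by restricting the integral to $\lambda<a$.
\qed

\noindent{\bf Proof of Theorem \ref{rates}.}
The process $\Delta=Y-Y^n$ lies in $\calm_{1/2}(2L)$ and $0\le\Delta\le L/n$.
Lemma \ref{key}(i) with $\delta=1/n$ and the first bound in \eqref{gauss} give
\eqref{rate0}.

Now assume (B) and (C). We write $\kappa=k^n$ and
$[\![X]\!]=\E\int_0^T\sqrt{\theta_t}\,X_t\,dt$, and we let $C$ depend on
$L,T,\Lambda$. The weight $\sqrt\theta$ is nonincreasing with values in
$[0,1]$. So if an It\^o process takes values in $[0,M]$ and has integrable
drift $b$, the second mean value theorem gives
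\begin{equation}\label{mv}
\big|[\![b]\!]\big|\le M .
\end{equation}

{\em Step 1: the boundary layer.} By Lemma \ref{diff},
$$z^n_t=\E_t\Big[\rho_{t,T}D_t\zeta+\int_t^T\rho_{t,u}D_tg_u\,du\Big],$$
so \eqref{mass} gives $\E\int_0^T\nu_t|z^n_t|\,dt\le\Lambda$. The processes $V$
and $V^n+L/n$ are nonnegative and belong to $\calm_{1/2}(2L)$. Both are at most
$L/n$ on $\{\nu>0\}$. On this set Lemma \ref{key}(ii) gives
$\sqrt\theta\,(|z|+|z^n|)\le Cn^{-1/2}$. Therefore
\begin{equation}\label{layer}
[\![\,\nu\,|z^n|\,(|z|+|z^n|)\,]\!]\le Cn^{-1/2}.
\end{equation}

{\em Step 2: $\kappa$ is close to $0$ or to $-g$.} Taking the constant
intensity $n$ in \eqref{intensity} and integrating by parts, we get
$V^n_t\ge\E_t\int_t^Te^{-n(u-t)}g_u\,du$. Hence
\begin{equation}\label{ls}
\kappa_t\le g_t^-+R_t,\qquad R_t:=n\,\E_t\int_t^Te^{-n(u-t)}|g_u-g_t|\,du,
\end{equation}
and $\E R_t\le Ln^{-1/2}$ by (C). Considering the two signs of $g$ separately,
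we deduce $\kappa(g+\kappa)^+\le2LR$. Next, It\^o's formula for the $C^{1,1}$
function $(x^-)^2$ and \eqref{gap} give
\begin{equation}\label{square}
d(\kappa^2)=n\big(2\kappa(g+\kappa)+\nu|z^n|^2\big)dt-2\nu\kappa\,z^n\,dW .
\end{equation}
By \eqref{mv} and \eqref{layer}, $[\![-\kappa(g+\kappa)]\!]\le Cn^{-1/2}$.
Since $|x|=-x+2x^+$, we obtain
\begin{equation}\label{bang}
[\![\,\kappa\,|g+\kappa|\,]\!]\le Cn^{-1/2}.
\end{equation}

{\em Step 3: the estimate for $Z$.} The process $\Delta^2$ is bounded by
$L^2/n^2$ and has drift $|Z-Z^n|^2-2\Delta(k-\kappa)$. On $\{V>0\}$ we have
$k=0$, so $\Delta(k-\kappa)\le0$. On $\{V=0\}$ we have $\Delta=\kappa/n$, and
$k=-g$ by Theorem \ref{perimeter}. Thus \eqref{mv} and \eqref{bang} give
$$
[\![\,|Z-Z^n|^2]\!]\le\frac{L^2}{n^2}+\frac2n\,[\![\,\kappa|g+\kappa|\,]\!]\le Cn^{-3/2}.
$$

{\em Step 4: the estimate for $k$.} By \eqref{square}, the process
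$\kappa^2\Delta\in[0,L^3/n]$ has drift
$$
\kappa^2(\kappa-k)+n\Delta\big(2\kappa(g+\kappa)+\nu|z^n|^2\big)
-2\nu\kappa\,z^n\cdot(z-z^n).
$$
As $0\le n\Delta\le L$, it follows from \eqref{mv}, \eqref{layer} and
\eqref{bang} that $[\![\kappa^2(\kappa-k)]\!]\le Cn^{-1/2}$. The contribution
of $\{V=0\}$ is controlled by \eqref{bang}, so
$[\![\kappa^31_{V>0}]\!]\le Cn^{-1/2}$. We have
$g^2\kappa\le2\kappa^3+4L\kappa|g+\kappa|$, and
$(\kappa-k)^+\le\kappa1_{V>0}+R$ by \eqref{ls}. Hence
\begin{equation}\label{plus}
[\![\,g^2(\kappa-k)^+]\!]\le Cn^{-1/2}.
\end{equation}
Finally let $G_t=n\int_{t-1/n}^tg^2_{u\vee0}\,du$. By (C),
$\E|G_t-g_t^2|\le Cn^{-1/2}$ and $\E|G'_t|\le Cn^{1/2}$. The process
$G\Delta\in[0,L^3/n]$ has drift $G(\kappa-k)+G'\Delta$. By \eqref{mv},
$|[\![G(\kappa-k)]\!]|\le Cn^{-1/2}$, and so
$|[\![g^2(\kappa-k)]\!]|\le Cn^{-1/2}$. Together with \eqref{plus}, this proves
the second bound in \eqref{rate1}.
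\qed

\noindent{\bf Proof of optimality in Theorems \ref{smoothfit} and \ref{rates}.}
Let $m=1$. For Theorem \ref{smoothfit} take $h=c=0$ and $\xi=N_T^+$, where
$N_t=\int_0^t\phi(s)\,dW_s$ and $\phi(s)=((T/2-s)^+)^\alpha$. Since
$D_s\xi=\phi(s)1_{N_T>0}$, (A$_\alpha$) holds. Here $Y_t=\E_t\xi$ and
$Z_t=\phi(t)\,\P(N_T>0\,|\,\calf_t)$. Let $\ell=T/2-t\downarrow0$. On the event
$\{|N_t|\le\ell^{\alpha+1/2}\}$, which has positive probability, $Y_t$ is of
order $\ell^{\alpha+1/2}$ and $Z_t$ is of order $\ell^\alpha$. So \eqref{fit}
fails with any larger exponent.

For Theorem \ref{rates} choose a nondecreasing function $v$ with
$v(x)=(x^+)^2$ for $x\le1$, whose first three derivatives are continuous and
bounded on $(0,\infty)$. Let $F=-1$ on $(-\infty,0]$ and $F=-v''/2$ on
$(0,\infty)$. Put $h_t=\int_0^tF(W_u)\,du$ and $\xi=h_T+v(W_T)$. Then
(A$_{1/2}$), (B) and (C) hold, and
$$
Y=h+v(W),\qquad Z=v'(W),\qquad k=1_{W<0}.
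$$
With $x_n=(2n)^{-1/2}$, define
$$
v_n(x)=v(x)-\frac1{2n}\quad(x\ge x_n),\qquad
v_n(x)=\frac{e^{x/x_n-1}-1}n\quad(x<x_n).
$$
This function is $C^1$ and solves $\frac12v_n''+F+nv_n^-=0$, and
$0\le v-v_n\le1/n$. So $\tilde Y=h+v_n(W)$, $\tilde Z=v_n'(W)$ and
$\tilde k=nv_n^-(W)$ solve \eqref{pen} with a terminal value in
$[\xi-1/n,\xi]$. By comparison, $0\le Y^n-\tilde Y\le1/n$, and the drift
$\tilde k-k^n$ of this difference is nonnegative. It\^o's formula for the
difference and for its square gives
$$
\E\int_0^T|k^n_t-\tilde k_t|\,dt\le\frac1n,\qquad
\E\int_0^T|Z^n_t-\tilde Z_t|^2dt\le\frac1{n^2}.
$$
The set $\Gamma_n=\{T/4\le t\le T/2,\ -x_n<W_t<0\}$ has measure of order
$n^{-1/2}$. On it $g=-1$, $|Z-\tilde Z|\ge e^{-2}n^{-1/2}$ and
$k-\tilde k\ge e^{-2}$. For large $n$, the integrals of $|Z-Z^n|^2$ and
$|k-k^n|$ over $\Gamma_n$ are therefore at least of order $n^{-3/2}$ and
$n^{-1/2}$. The first of these bounds also shows that the essential supremum of
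$|Z-Z^n|$ on $\Gamma_n$ is at least of order $n^{-1/2}$.
\qed

\end{document}
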